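\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nz}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{^{\top}}
\newcommand{\ud}{u_{\circ}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\title[Critical control authority under output feedback]{The critical control authority of time-varying stochastic linear systems under output feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Constrained control, stochastic stability, Kalman filter, time-varying systems.}

\begin{document}

\begin{abstract}
We determine when bounded output feedback can keep a discrete time linear system with Gaussian noise mean-square bounded. The coefficients may vary arbitrarily in time, provided that they are bounded and known in advance, and the process noise is nondegenerate. Uniform stabilizability and a bounded Kalman error covariance are necessary. Under these two conditions we prove that, for $q>1$, the infimum $u_q^*$ of the control bounds that permit a bounded $q$-th moment satisfies
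$\sqrt{q-1}\,\ud\le u_q^*\le(\sqrt{q+1}+12d)\,\ud$.
Here $d$ is the state dimension and $\ud$ is the value of a deterministic problem with finite-energy disturbances. Hence every positive bound suffices for mean-square boundedness if and only if one fixed bound suffices for moments of each order. This is the case whenever the system matrices have joint spectral radius at most one. In general a threshold cannot be avoided: for each $\kappa>0$ we give a scalar plant with $u_q^*=\sqrt{q\kappa}$.
\end{abstract}

\maketitle

\section{Introduction}
An actuator with hard limits cannot cancel Gaussian noise sample by sample. The first question about a constrained stochastic controller is therefore how much authority it needs to keep the state bounded in mean square. For time-invariant Lyapunov stable plants, a sufficiently large bound was shown to be enough under state feedback in \cite{Ramponi}, and under output feedback predictive control in \cite{Hokayem}. Chatterjee et al.\ \cite{CRHL} removed the first threshold. Mishra, Chatterjee and Quevedo \cite{MCQ} removed the second, by means of componentwise drift conditions. No bound is enough if the spectral radius exceeds one \cite{CRHL}. State feedback results for time-invariant plants in the critical case were also reported in \cite{SWS04,SSW07}, and the noise-free time-invariant problem is solved in \cite{YSS}.

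These results do not say whether such thresholds can always be removed, or which linear systems can be stabilized at all. They rely on the spectral structure of a constant matrix. A time-varying plant, such as a linearization along a trajectory, has no such structure, and we know of no necessary and sufficient condition for it.

This article gives one, for Gaussian noise and for bounded coefficients that are known in advance. Replace the normalized innovations of the Kalman filter by a deterministic sequence $h$. Let $\ud$ be the critical authority with which a causal controller can keep the estimate below a constant multiple of $\exp(\frac12\sum_t|h_t|^2)$. Under standard assumptions, we show that $\ud$ determines the authority needed against white noise. It does so within a factor $\sqrt3+12d$ for the mean square, and with asymptotic equality for high moments. In particular, some bound suffices exactly when $\ud<\infty$, and every positive bound suffices exactly when $\ud=0$.

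This explains the passage from \cite{Hokayem} to \cite{MCQ}. A constant negative drift bounds moments of all orders when the increments have bounded conditional moments of all orders \cite{PR}. Our result shows that whenever one control bound suffices for all orders, \emph{its threshold can be removed, whatever the plant}. Plants with an unavoidable threshold do exist, and for each of them the threshold grows like the square root of the order of the moment.

The difficulty is that white noise has infinite energy, so a deterministic controller cannot be applied to it directly. We follow \cite{Hokayem,MCQ} in feeding back saturated innovations linearly, but we saturate them jointly over a horizon. The part that is clipped off then has finite energy, with a tail that does not depend on the horizon, and we pass it to the deterministic controller. The linear gains are themselves obtained from the deterministic controller, with a loss that depends only on $d$. This is an existence proof, and we make no claim about its computational cost.

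Several ingredients have antecedents. The deterministic estimate is of integral input-to-state type \cite{Sontag}, and links between Gaussian noise and finite-energy games go back to \cite{Jacobson}. Assigning a saturation error to a second loop is an idea from anti-windup design \cite{TK}. The inequality behind our saturation is due to Maurey and Talagrand \cite{Maurey,Talagrand}, and causal forms of measure concentration appear in \cite{EMM,BEMM}. Lemma \ref{l:linear} is in the spirit of Arveson's distance formula \cite{Arveson}, and one step of its proof adapts the comparison of peak and RMS gains in \cite{BD}.

We describe the plant in \S\ref{s:setup}, the policies in \S\ref{s:policies} and the drift inequality in \S\ref{s:stability}. The main results are in \S\ref{s:main}, followed by an example in \S\ref{s:example} and closing remarks in \S\ref{s:epilogue}. Proofs are collected in the Appendix.

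We write $\Nz=\{0,1,\dots\}$ and $a_+=\max\{a,0\}$. The Euclidean, maximum, operator and Frobenius norms are $|\cdot|$, $|\cdot|_\infty$, $\|\cdot\|$ and $\|\cdot\|_F$. For a sequence $h$ we put $\|h\|_t^2=\sum_{k\le t}|h_k|^2$ and $\|h\|^2=\sum_k|h_k|^2$. The letters $c,C$ denote positive constants that do not depend on time and may change from line to line.

\section{Dynamics and control objective}\label{s:setup}
The plant is
\begin{equation}\label{e:plant}
x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad y_t=C_tx_t+\varsigma_t,\qquad t\in\Nz,
\end{equation}
with $x_t\in\R^d$, $u_t\in\R^m$ and $y_t\in\R^p$. A \emph{policy} chooses $u_t$ as a Borel function of $y_0,\dots,y_t$. It is \emph{bounded by $U$} if $|u_t|_\infty\le U$ for all $t$ and all observations.

\begin{definition}
For $q>1$, the \emph{critical authority} $u_q^*\in[0,\infty]$ is the infimum of those $U>0$ for which some policy bounded by $U$ achieves $\sup_t\EE|x_t|^q<\infty$. The infimum of the empty set is $\infty$.
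\end{definition}

Our assumptions are the following.
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item The sequences $A_t,B_t,C_t$ are deterministic, bounded and known in advance. The vectors $x_0$, $w_t$, $\varsigma_t$ are independent, centered and Gaussian, with covariances $\Sigma_{x_0}$, $\Sigma_w\succ0$ and $\Sigma_\varsigma$. The innovation covariances of the Kalman filter are nonsingular, which holds for instance if $\Sigma_\varsigma\succ0$.
\item There is a bounded sequence $L_t$ such that $A_t+B_tL_t$ is uniformly exponentially stable.
\item The error covariances $\Pi_t$ of the Kalman filter are bounded.
\end{enumerate}
No open-loop stability is assumed. The next proposition shows that (A2) and (A3) exclude no stabilizable plant. It also limits the growth of $\Phi(t,s)=A_{t-1}\cdots A_s$.

\begin{proposition}\label{p:necessary}
Assume {\rm(A1)} and $u_2^*<\infty$. Then {\rm(A2)} and {\rm(A3)} hold, and $\|\Phi(t,s)\|\le Ce^{C\sqrt{t-s}}$ for all $t\ge s$.
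\end{proposition}

From now on (A1)--(A3) are in force.

\section{Output feedback policies}\label{s:policies}
\subsection{Estimator}
We use the standard properties of the Kalman filter under nonlinear feedback; see \cite{KV,Hokayem}. The estimate $z_t=\EE[x_t\mid y_0,\dots,y_t]$ obeys
\begin{equation}\label{e:filter}
z_t=A_{t-1}z_{t-1}+B_{t-1}u_{t-1}+D_t\xi_t ,
\end{equation}
where the first two terms are absent for $t=0$. The normalized innovations $\xi_t$ are independent with law $N(0,I_p)$, and $x_t-z_t\sim N(0,\Pi_t)$. Neither depends on the policy. The matrices $D_t$ are deterministic, and they are bounded because $D_tD_t\tr\preceq A_{t-1}\Pi_{t-1}A_{t-1}\tr+\Sigma_w$.

By (A3), $x_t$ has a bounded $q$-th moment if and only if $z_t$ does. Observations and innovations determine each other causally, so we may regard a policy as a sequence $\pi$ of Borel maps $u_t=\pi_t(\xi_0,\dots,\xi_t)$. We write $z_t^\pi(h)$ for the solution of \eqref{e:filter} under $\pi$ when $\xi$ is replaced by a sequence $h$.

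\begin{definition}
The \emph{deterministic authority} $\ud\in[0,\infty]$ is the infimum of those $U>0$ for which there are a policy $\pi$ bounded by $U$ and a constant $M\ge1$ such that
\begin{equation}\label{e:robust}
|z_t^\pi(h)|\le M\exp\bigl(\tfrac12\|h\|_t^2\bigr)\qquad\text{for all $t$ and all sequences $h$.}
\end{equation}
\end{definition}

Replacing $\pi(h)$ by $\frac12(\pi(h)-\pi(-h))$ preserves the bound $U$ and \eqref{e:robust}, so we may take $\pi$ odd. The input and the state are then zero until $h$ first becomes nonzero. We also use the scaling
\begin{equation}\label{e:scaling}
\pi^a(h):=a\,\pi(h/a),\qquad z_t^{\pi^a}(h)=a\,z_t^\pi(h/a)\qquad(a>0).
\end{equation}

\subsection{Control policy class}
A policy is \emph{linear} if $u_t=\sum_{k\le t}\Theta_{t,k}\xi_k$ with deterministic gains. The first lemma turns the rejection of finite-energy disturbances into linear rejection of white noise. In its hypothesis the input may depend on the whole disturbance.

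\begin{lemma}\label{l:linear}
Let $\varepsilon,\mu>0$. Suppose that for every $s\in\Nz$ and every $h$ that vanishes before time $s$ and has $\|h\|\le1$, there is an input sequence vanishing before time $s$ such that \eqref{e:filter}, driven by $h$, satisfies $|u_t|_\infty\le\varepsilon$ and $|z_t|\le\mu$ for all $t$. Then some linear policy, driven by $\xi$, satisfies
\[
\EE|u_t^{(i)}|^2\le(4d\varepsilon)^2,\qquad \EE|z_t|^2\le(4d\mu)^2\qquad(t\in\Nz,\ 1\le i\le m).
\]
\end{lemma}

A nonzero linear policy violates every hard bound. We shall therefore apply it to modified innovations $\zeta$ that are forced to lie in the set $G$ of sequences that it can tolerate.

\begin{lemma}\label{l:saturation}
Let $\xi=(\xi_1,\dots,\xi_T)$ be standard Gaussian in $(\R^p)^T$, let $G\subset(\R^p)^T$ be closed and convex with $\PP(\xi\in G)>0$, and let $0<\lambda<1$. There are Borel maps $\zeta_k=\zeta_k(\xi_1,\dots,\xi_k)$ such that $\zeta\in G$ for every value of $\xi$, and
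\[
\EE\exp\bigl(\tfrac\lambda2\|\xi-\zeta\|^2\bigr)\le\PP(\xi\in G)^{-\lambda/(1-\lambda)}.
\]
\end{lemma}

This saturation is predictive. Each $\zeta_k$ solves a convex program that weighs the distance to $\xi_k$ against the probability that the rest of the horizon will need no correction.

\section{Stability}\label{s:stability}
Assumption (A2) provides a small auxiliary input in every state direction. Suppose that causal signals $u'$ and $v$, with $|v_t|\le\nu$, have been designed for
\begin{equation}\label{e:aux}
z'_t=A_{t-1}z'_{t-1}+B_{t-1}u'_{t-1}+D_t\xi_t+v_t .
\end{equation}
Put $e_0=-v_0$ and $e_t=(A_{t-1}+B_{t-1}L_{t-1})e_{t-1}-v_t$. The input $u_t=u_t'+L_te_t$ then gives $z_t=z_t'+e_t$ in \eqref{e:filter}. Hence, for every driving sequence,
\begin{equation}\label{e:auxbound}
|z_t-z_t'|\le c_0\nu,\qquad |u_t-u_t'|_\infty\le c_0\nu,
\end{equation}
where $c_0$ depends only on the data in (A2).

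The estimate \eqref{e:robust} never forgets past disturbances. The auxiliary input converts it into a pathwise negative drift.

\begin{lemma}\label{l:drift}
Let $\pi$ be an odd policy bounded by $U$ such that $|z_t^\pi(h)|\le Me^{\beta\|h\|_t^2}$ for all $t$ and $h$, where $\beta>0$. Let $0<\delta\le M$. For \eqref{e:aux} driven by any $h$, there are causal inputs with $|u'_t|_\infty\le U$ and $|v_t|\le\delta$ whose state $g_t$ satisfies $|g_t|\le W_t$, where $W_{-1}=M$ and
\begin{equation}\label{e:drift}
W_t\le\max\bigl\{W_{t-1}e^{\beta|h_t|^2}-\delta/2,\ 2M\bigr\}.
\end{equation}
\end{lemma}

\section{Main results}\label{s:main}
\begin{theorem}\label{t:main}
Under {\rm(A1)--(A3)}, for every $q>1$,
\begin{equation}\label{e:main}
\sqrt{q-1}\;\ud\ \le\ u_q^*\ \le\ \bigl(\sqrt{q+1}+12d\bigr)\,\ud .
\end{equation}
In particular $u_q^*/\sqrt q\to\ud$ as $q\to\infty$, and some bounded policy achieves mean-square boundedness if and only if $\ud<\infty$.
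\end{theorem}

The constants in \eqref{e:main} do not involve the numbers of inputs and outputs, the size of the coefficients, or the constants in (A2) and (A3).

\begin{theorem}\label{t:removal}
Under {\rm(A1)--(A3)} the following are equivalent. The policies may depend on the bound and on the order of the moment.
\begin{enumerate}[label={\rm(\roman*)},leftmargin=*]
\item Mean-square boundedness is attainable under every positive bound.
\item Each moment can be kept bounded under every positive bound.
\item There is one finite bound under which each moment can be kept bounded.
\item $\ud=0$.
\end{enumerate}
\end{theorem}

The value $\ud$ can often be classified from the linear-quadratic problem with variance constraints. Define
\[
J(\varepsilon)=2+\inf\Bigl\{\sup_t\EE|z_t|^2:\ \text{linear policies with }\sup_{t,i}\EE|u_t^{(i)}|^2\le\varepsilon^2\Bigr\}.
\]

\begin{theorem}\label{t:tests}
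Under {\rm(A1)--(A3)},
\[
\limsup_{\varepsilon\downarrow0}\varepsilon\sqrt{\log J(\varepsilon)}\le4d\,\ud,
\qquad\text{and}\qquad
\int_0^1\sqrt{\log J(\varepsilon)}\,d\varepsilon<\infty\ \Longrightarrow\ \ud=0 .
\]
\end{theorem}

Thus every positive bound suffices if $\log J(\varepsilon)=O(\varepsilon^{-\alpha})$ for some $\alpha<2$, and none suffices if $\varepsilon^2\log J(\varepsilon)$ is unbounded near zero. The two conditions have the form of Sudakov's and Dudley's bounds for Gaussian processes \cite{LT}.

The joint spectral radius of a bounded set $\mathcal A$ of matrices is
\[
\rho(\mathcal A)=\lim_{k\to\infty}\sup\{\|F_k\cdots F_1\|^{1/k}:F_1,\dots,F_k\in\mathcal A\}.
\]

\begin{corollary}\label{c:jsr}
If $\rho(\mathcal A)\le1$, then every plant satisfying {\rm(A1)--(A3)} with all $A_t\in\mathcal A$ has $u_q^*=0$ for all $q>1$. If $\rho(\mathcal A)>1$, there is a sequence $A_t\in\mathcal A$ for which every plant satisfying {\rm(A1)} has $u_2^*=\infty$.
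\end{corollary}

For a single matrix, the first assertion covers the stabilizable and detectable plants of spectral radius at most one. This includes the nontrivial Jordan blocks on the unit circle that are excluded in \cite{CRHL,Hokayem,MCQ}.

\section{A plant with an unavoidable threshold}\label{s:example}
Fix $\kappa>0$. Take $d=m=p=1$, $B_t=C_t=\Sigma_w=\Sigma_{x_0}=1$ and $\Sigma_\varsigma=0$. Divide time into consecutive blocks $n=1,2,\dots$ of length $\ell_n+1$, where $\ell_n=\lceil\kappa n^2\rceil$. In block $n$ let $A_t=a:=e^{1/n}$, except that $A_t=0$ at the last instant. Then (A1)--(A3) hold. We claim that
\begin{equation}\label{e:example}
u_q^*=\sqrt{q\kappa}\quad\text{for all }q>1,\qquad\text{and hence}\qquad\ud=\sqrt\kappa .
\end{equation}
Put $\mu_j=\sum_{i<j}a^i$ and $\sigma_j^2=\sum_{i<j}a^{2i}$, so that $\mu_j^2/\sigma_j^2=\tanh(\frac j{2n})\coth(\frac1{2n})$.

Consider any policy bounded by $U$, and write $\ell=\ell_n$. The last state of block $n$ is the sum of three terms: $a^\ell$ times the first state, a control term of size at most $U\mu_\ell$, and a noise term $N\sim N(0,\sigma_\ell^2)$ independent of the first state. If $N$ has the sign of the first state and $|N|\ge U\mu_\ell+\sigma_\ell$, the sum has size at least $\sigma_\ell$. Its $q$-th moment is therefore at least
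\[
\sigma_\ell^q\,\PP(N\ge U\mu_\ell+\sigma_\ell)=\exp\bigl((q\kappa-U^2+o(1))n\bigr),
\]
which is unbounded if $U^2<q\kappa$.

Now let $U^2>q\kappa$, and let $u_t$ be $-A_tx_t$ clipped to $[-U,U]$. Put $\tilde x_t=A_tx_t+u_t$, $\tilde x_{-1}=0$ and $w_{-1}=x_0$. Then $\tilde x_t=0$ at the last instant of each block, and $\pm\tilde x_t\le(\pm a(\tilde x_{t-1}+w_{t-1})-U)_+$ at the other instants. At the $k$-th instant of a block, $k\le\ell_n$, induction gives
\[
|\tilde x_t|\le\max_{1\le j\le k}(a|N_j|-U\mu_j)_+,\qquad N_j=\sum_{i<j}a^iw_{t-1-i}\sim N(0,\sigma_j^2).
\]
Let $\rho_j=n\tanh(\frac j{2n})$, so that $\frac13\min\{j,n\}\le\rho_j\le\mu_j^2/(2\sigma_j^2)$. Concavity of $\tanh$ gives $j/n\le(\kappa+o(1))\rho_j$ uniformly in $j\le\ell_n$. Since $\sigma_j\le\sqrt j\,e^{j/n}$, for large $n$ we obtain
\[
\EE|\tilde x_t|^q\le C\sum_{j\le\ell_n}\sigma_j^qe^{-U^2\rho_j/a^2}\le C\sum_{j\le\ell_n}j^{q/2}e^{-c\min\{j,n\}}\le C .
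\]
As $x_{t+1}=\tilde x_t+w_t$, this proves \eqref{e:example}. Across block $n$ the transition factor is $e^{\ell_n/n}\ge e^{\sqrt{\kappa\ell_n}}$, so the square root in Proposition \ref{p:necessary} is optimal as well.

\section{Epilogue}\label{s:epilogue}
Under (A1)--(A3), a single deterministic quantity decides whether bounded output feedback can achieve mean-square boundedness, and whether it needs a minimum authority to do so. For a fixed $q$ and $0<\ud<\infty$, we have determined $u_q^*$ only within the bounds \eqref{e:main}. The example suggests asking whether $u_q^*=\sqrt q\,\ud$ always holds. It also remains open what replaces $\ud$ when the coefficients are revealed online.

\appendix
\section*{Appendix}
We use three known facts. The first two can be found in \cite{Gardner}, and the third in \cite[Chapters 1 and 2]{Jungers}.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item (Pr\'ekopa--Leindler.) Let $0<\lambda<1$. If nonnegative measurable functions on $\R^p$ satisfy $f_0(x)^{1-\lambda}f_1(y)^\lambda\le f_2((1-\lambda)x+\lambda y)$ for all $x,y$, then $(\int f_0)^{1-\lambda}(\int f_1)^\lambda\le\int f_2$.
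\item (Pr\'ekopa.) Marginals of log-concave functions are log-concave.
\item A bounded set of real matrices with joint spectral radius at most one can be made block lower triangular by a common change of basis, in such a way that each family of diagonal blocks is nonexpansive in some norm.
\end{enumerate}

\begin{proof}[Proof of Proposition \ref{p:necessary}]
Take a bounded policy for which $S_t=\EE x_tx_t\tr$ is bounded. Since $\Pi_t\preceq S_t$, (A3) holds. For $t\ge1$ we have $S_t\succeq\Sigma_w$, so $L_t=\EE[u_tx_t\tr]S_t^{-1}$ is bounded; set $L_0=0$. The residual $u_t-L_tx_t$ is orthogonal to $x_t$. With $F_t=A_t+B_tL_t$, this gives
\[
F_tS_tF_t\tr\preceq S_{t+1}-\Sigma_w\preceq(1-c)S_{t+1}\qquad(t\ge1).
\]
Iteration proves (A2).

Fix $t$ and a unit vector $\omega$. Put $\omega_i=\Phi(t,t-i)\tr\omega$ and $V_k=\sum_{0\le i<k}|\omega_i|$, with $V_k=0$ for $k\le0$. For $1\le k\le t$, the variable $\omega\tr x_t$ is the sum of $\omega_k\tr x_{t-k}$, a control term of size at most $CV_k$, and a centered Gaussian term. The last term is independent of $x_{t-k}$ and has variance at least $c\sum_{i<k}|\omega_i|^2$. If it has the sign of $\omega_k\tr x_{t-k}$ and size at least $(C+1)V_k$, then $|x_t|\ge V_k$. Hence
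\[
\EE|x_t|^2\ge cV_k^2\exp\Bigl(-CV_k^2\Big/\sum_{i<k}|\omega_i|^2\Bigr).
\]
So there are constants $c_1,V_*>0$ such that $V_k^2\ge4c_1\log V_k\sum_{i<k}|\omega_i|^2$ whenever $V_k\ge V_*$. If also $V_{k-\ell}\le V_k/2$, the Cauchy--Schwarz inequality gives $\sum_{i<k}|\omega_i|^2\ge V_k^2/(4\ell)$, and thus $\ell\ge c_1\log V_k$.

Suppose that $V_k=V$ is large, and let $\ell=\lfloor\frac{c_1}3\log V\rfloor$. We have just shown that $V_{j-\ell}>V_j/2$ for every $j\le k$ with $V_j\ge\sqrt V$. Starting from $j=k$, this step can be taken at least $\frac12\log_2V$ times while the index stays positive. Hence $k\ge c(\log V)^2$. Since $|\omega_k|\le C|\omega_{k-1}|\le CV_k$, the growth bound follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:linear}]
\emph{Step 1: reduction to a weighted cost.}
The required input variances bound the rows of $\Theta$. By a diagonal argument it is therefore enough to treat $0\le t\le N$ for each finite $N$. Put $f_{t,0}(\Theta)=\EE|z_t|^2/\mu^2$ and $f_{t,i}(\Theta)=\EE|u_t^{(i)}|^2/\varepsilon^2$ for $1\le i\le m$. These functions are convex and nonnegative, and their sum is coercive. The vectors that dominate some $f(\Theta)$ thus form a closed convex set.

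If this set missed the vector with all entries $16d^2$, strict separation would give weights $\alpha_{t,i}\ge0$ that violate
\begin{equation}\label{e:weighted}
\inf_\Theta\sum_{t,i}\alpha_{t,i}f_{t,i}(\Theta)\le16d^2\sum_t\alpha_t,\qquad\alpha_t:=\sum_{i=0}^m\alpha_{t,i}.
\end{equation}
The violation would persist after adding a small positive number to every weight. So it suffices to prove \eqref{e:weighted} for positive weights.

\emph{Step 2: the Riccati equation.}
Let $Q_t=\alpha_{t,0}\mu^{-2}I$ and $R_t=\varepsilon^{-2}\operatorname{diag}(\alpha_{t,1},\dots,\alpha_{t,m})$. The Riccati recursion with $P_{N+1}=0$ gives matrices $P_t\succ0$ and gains $K_t$ for $t\le N$. With $F_t=A_t+B_tK_t$, they satisfy
\begin{equation}\label{e:riccati}
\begin{gathered}
P_t=Q_t+K_t\tr R_tK_t+F_t\tr P_{t+1}F_t=Q_t+F_t\tr P_{t+1}A_t,\\
K_t\tr R_t+F_t\tr P_{t+1}B_t=0 .
\end{gathered}
\end{equation}
The feedback $u_t=K_tz_t$ is a linear policy. Its weighted cost is $\sum_{t\le N}\|\Gamma_t\|_F^2$, where $\Gamma_t=P_t^{1/2}D_t$.

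The matrices $\tilde F_t=P_{t+1}^{1/2}F_tP_t^{-1/2}$ are contractions, and $\tilde F_N=0$. Define
\[
\Psi_{t,s}=\tilde F_{t-1}\cdots\tilde F_s,\qquad H_t=(I-\tilde F_t\tr\tilde F_t)^{1/2},\qquad E_s=(I-\tilde F_{s-1}\tilde F_{s-1}\tr)^{1/2},
\]
with $\Psi_{s,s}=E_0=I$. For $0\le\tau\le N$ the following sums telescope:
\begin{equation}\label{e:telescope}
\sum_{s=0}^\tau\Psi_{\tau,s}E_s^2\Psi_{\tau,s}\tr=I,\qquad\sum_{t=\tau}^N\Psi_{t,\tau}\tr H_t^2\Psi_{t,\tau}=I .
\end{equation}

\emph{Step 3: use of the hypothesis.}
Fix $s\le N$ and $\omega\in\R^d$. Let $\eta_s=P_s^{-1/2}\omega$ and $\eta_{t+1}=F_t\eta_t$. Take $h,u,z$ as in the hypothesis, and put $z_t^-=z_t-D_th_t$, so that $z_s^-=0$. By \eqref{e:riccati},
\[
\eta_{t+1}\tr P_{t+1}z_{t+1}^--\eta_t\tr P_tz_t^-=\eta_t\tr P_tD_th_t-\eta_t\tr(Q_tz_t+K_t\tr R_tu_t).
\]
The left side sums to zero over $s\le t\le N$. We also have $z_t\tr Q_tz_t+u_t\tr R_tu_t\le\alpha_t$ and $\eta_t\tr(Q_t+K_t\tr R_tK_t)\eta_t=|H_t\Psi_{t,s}\omega|^2$. Applying the Cauchy--Schwarz inequality and maximizing over $h$, we get
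\[
\Bigl(\sum_{t=s}^N|\Gamma_t\tr\Psi_{t,s}\omega|^2\Bigr)^{1/2}\le\sum_{t=s}^N\sqrt{\alpha_t}\,|H_t\Psi_{t,s}\omega| .
\]
Let $k$ be the lower triangular matrix with entries $k_{ts}=\|H_t\Psi_{t,s}E_s\|_F$ for $s\le t$. Apply the last inequality to each column of $E_s$, add the squares and use Minkowski's inequality. Summing over $s$ and using \eqref{e:telescope} gives
\begin{equation}\label{e:cost}
\sum_t\|\Gamma_t\|_F^2=\sum_{s\le t}\|\Gamma_t\tr\Psi_{t,s}E_s\|_F^2\le\sum_s\Bigl(\sum_{t\ge s}k_{ts}\sqrt{\alpha_t}\Bigr)^2\le\|k\|^2\sum_t\alpha_t .
\end{equation}

\emph{Step 4: $\|k\|\le4d$.}
Let $\hat k$ be the symmetric matrix that agrees with $k$ on and below the diagonal. All entries are nonnegative, so $\|k\|\le\|\hat k\|$, and it suffices to show that $b\tr\hat kb\le4d|b|^2$ for vectors $b$ with positive entries.

Partition $[0,|b|^2)$ into consecutive intervals of lengths $b_0^2,\dots,b_N^2$, and let $\iota(x)$ be the index of the interval that contains $x$. Then
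\[
\tfrac12\,b\tr\hat kb=\iint_{x<y}\frac{k_{\iota(y)\iota(x)}}{b_{\iota(y)}b_{\iota(x)}}\,dx\,dy .
\]
Substitute $x=v-r$ and $y=v+r$, so that $dx\,dy=2\,dv\,dr$. Fix $v$ and let $\tau=\iota(v)$. Since $\iota(x)\le\tau\le\iota(y)$, the integrand is at most
\[
\frac{\|H_{\iota(y)}\Psi_{\iota(y),\tau}\|_F}{b_{\iota(y)}}\cdot\frac{\|\Psi_{\tau,\iota(x)}E_{\iota(x)}\|_F}{b_{\iota(x)}} .
\]
Taking traces in \eqref{e:telescope} shows that the square of each factor has integral at most $d$ with respect to $r$. The integral of their product is therefore at most $d$. Integration over $v$ gives $\frac12b\tr\hat kb\le2d|b|^2$. Together with \eqref{e:cost}, this proves \eqref{e:weighted}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:saturation}]
Let $\psi_k(\zeta_1,\dots,\zeta_k)=\PP((\zeta_1,\dots,\zeta_k,\xi_{k+1},\dots,\xi_T)\in G)$. Thus $\psi_0=\PP(\xi\in G)$, and $\psi_T$ is the indicator of $G$. Each $\psi_k$ is log-concave by (F2), and upper semicontinuous by Fatou's lemma.

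Suppose that $\zeta_1,\dots,\zeta_{k-1}$ have been chosen with $\psi_{k-1}>0$. The function
\[
f(y)=-(1-\lambda)^{-1}\log\psi_k(\zeta_1,\dots,\zeta_{k-1},y)
\]
is nonnegative, convex, lower semicontinuous and somewhere finite. Let $\zeta_k$ be the unique minimizer of $f(y)+\frac12|\xi_k-y|^2$. It is a Borel function of the data, and $\psi_k(\zeta_1,\dots,\zeta_k)>0$. At $k=T$ this says that $\zeta\in G$.

Let $\hat f(x)=\min_y\{f(y)+\frac12|x-y|^2\}$, and let $\varphi$ be the standard Gaussian density. The identity
\[
(1-\lambda)|x|^2+\lambda|y|^2-\lambda(1-\lambda)|x-y|^2=|(1-\lambda)x+\lambda y|^2
\]
shows that (F1) applies to $f_0=e^{\lambda\hat f}\varphi$, $f_1=e^{-(1-\lambda)f}\varphi$ and $f_2=\varphi$. Since $\int f_1=\psi_{k-1}$, its conclusion reads
\[
\EE\Bigl[e^{\lambda|\xi_k-\zeta_k|^2/2}\,\psi_k^{-\lambda/(1-\lambda)}\Bigm|\xi_1,\dots,\xi_{k-1}\Bigr]\le\psi_{k-1}^{-\lambda/(1-\lambda)},
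\]
where each $\psi$ is evaluated along $\zeta$. Iterate this inequality and use $\psi_T(\zeta)=1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:drift}]
Let $(u^s,z^s)$ be the input and state produced by $\pi$ when $h$ is set to zero before time $s$. Both vanish before time $s$. We average these copies with weights $\theta_t^s\ge0$, $0\le s\le t+1$, whose sum is one:
\[
g_t=\sum_s\theta_t^sz_t^s,\qquad u_t'=\sum_s\theta_t^su_t^s,\qquad W_t=M\sum_s\theta_t^s\exp\Bigl(\beta\sum_{k=s}^t|h_k|^2\Bigr).
\]
Then $|u_t'|_\infty\le U$, $|g_t|\le W_t$ and $W_t\ge M$. Start with $\theta_{-1}^0=1$. At time $t$ put $\tilde W_t=W_{t-1}e^{\beta|h_t|^2}$ and $\vartheta_t=\delta/\tilde W_t\le1$, and move a fraction $\vartheta_t$ of the weight to a new copy:
\[
\theta_t^s=(1-\vartheta_t)\theta_{t-1}^s\quad(s\le t),\qquad\theta_t^{t+1}=\vartheta_t .
\]
Every copy with $s\le t$ receives $h_t$. Therefore
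\[
\tilde g_t:=A_{t-1}g_{t-1}+B_{t-1}u_{t-1}'+D_th_t=\sum_{s\le t}\theta_{t-1}^sz_t^s,\qquad|\tilde g_t|\le\tilde W_t .
\]
So $g_t=\tilde g_t+v_t$ with $v_t=-\vartheta_t\tilde g_t$ and $|v_t|\le\delta$. Finally, $W_t=\tilde W_t-\delta+\delta M/\tilde W_t$. This is at most $\tilde W_t-\delta/2$ if $\tilde W_t\ge2M$, and at most $\tilde W_t<2M$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
\emph{Lower bound.} Let $\pi$ be bounded by $U$, with $\sup_t\EE|z_t^\pi(\xi)|^q\le C^q$. The policy $\bar\pi(h)=\EE\,\pi(\xi+h)$ is also bounded by $U$. By linearity of \eqref{e:filter} and the Gaussian shift formula,
\[
z_t^{\bar\pi}(h)=\EE\,z_t^\pi(\xi+h)=\EE\Bigl[z_t^\pi(\xi)\exp\Bigl(\sum_{k\le t}h_k\tr\xi_k-\tfrac12\|h\|_t^2\Bigr)\Bigr].
\]
H\"older's inequality gives $|z_t^{\bar\pi}(h)|\le C\exp(\|h\|_t^2/(2(q-1)))$. Applying \eqref{e:scaling} with $a=(q-1)^{-1/2}$ yields $\ud\le U/\sqrt{q-1}$.

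\emph{Upper bound.} Assume $\ud<\infty$. Fix $U>\ud$ and an odd policy $\pi$ bounded by $U$ that satisfies \eqref{e:robust}. Fix also
\[
a>\sqrt{q+1},\qquad q+1<r<a^2,\qquad\lambda=r/a^2,\qquad\beta=1/(2a^2),\qquad0<\delta\le1 .
\]
We construct inputs for \eqref{e:aux} with $|u_t'|_\infty\le(a+12d)U$, $|v_t|\le2\delta$ and $\sup_t\EE|z_t'|^q<\infty$. By \eqref{e:auxbound} this gives $u_q^*\le(a+12d)U+2c_0\delta$. The theorem follows on letting $\delta\downarrow0$, $a\downarrow\sqrt{q+1}$ and $U\downarrow\ud$.

\emph{Step 1: a linear policy for each horizon.}
For $R>0$, the policy $\pi^{1/R}$ verifies the hypothesis of Lemma \ref{l:linear} with
\begin{equation}\label{e:epsmu}
\varepsilon=U/R,\qquad\mu=Me^{R^2/2}/R .
\end{equation}
For an integer $T\ge3$, let $\Theta^{(T)}$ be the linear policy obtained with $R=\sqrt{\log T}$. Drive it by a sequence $\zeta$ supported on $[\tau,\tau+T)$, and let $c_t$ and $b_t$ be its input and state. Let $G_{\tau,T}$ be the closed convex set of those $\zeta$ for which
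\begin{equation}\label{e:good}
|c_t|_\infty\le6dU,\qquad|b_t|\le\delta T/2\qquad(\tau\le t<\tau+2T).
\end{equation}
Suppose that $\zeta$ is standard Gaussian on $[\tau,\tau+T)$. Omitting the noise outside this window only lowers variances. Hence $\EE|c_t^{(i)}|^2\le16d^2U^2/\log T$ and $\EE|b_t|^4\le3(\EE|b_t|^2)^2\le CT^2$. By the Gaussian tail bound and Markov's inequality,
\[
\PP(\zeta\notin G_{\tau,T})\le2T\bigl(2mT^{-9/8}+C\delta^{-4}T^{-2}\bigr),
\]
which tends to zero as $T\to\infty$, uniformly in $\tau$. Choose $Y_*\ge4aM$ so large that
\begin{equation}\label{e:Ystar}
\PP(\zeta\in G_{\tau,T})^{-\lambda/(1-\lambda)}\le5/4\qquad\text{for all $\tau$ and all $T\ge Y_*/\delta$.}
\end{equation}

\emph{Step 2: recalculation times.}
Start with $\tau_0=0$ and $Y_0=Y_*$. Given $\tau_n$ and $Y_n$, put $T_n=\lceil Y_n/\delta\rceil$ and $\tau_{n+1}=\tau_n+T_n$, and call $[\tau_n,\tau_{n+1})$ epoch $n$. During this epoch, apply Lemma \ref{l:saturation} with the set $G_{\tau_n,T_n}$ to split the innovations causally as $\xi_t=\zeta_t+h_t$. At its end put
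\[
X_n=\exp\Bigl(\beta\sum_{\tau_n\le t<\tau_{n+1}}|h_t|^2\Bigr),\qquad Y_{n+1}=\max\bigl\{(X_n-\tfrac12)Y_n,\ Y_*\bigr\}.
\]
Let $\mathcal F_n$ be the $\sigma$-algebra of the innovations before $\tau_n$. It determines $\tau_n$ and $Y_n$, and the later innovations are independent standard Gaussian vectors conditionally on it. Since $X_n\ge1$, we have $(X_n-\frac12)^r\le X_n^r-\frac12$. As $r\beta=\lambda/2$, Lemma \ref{l:saturation} and \eqref{e:Ystar} give
\begin{equation}\label{e:contraction}
\EE[X_n^r\mid\mathcal F_n]\le5/4,\qquad\EE[(X_n-\tfrac12)^r\mid\mathcal F_n]\le3/4 .
\end{equation}
Moreover $Y_{n+1}\ge Y_n/2$, so $T_n':=\lceil T_n/2\rceil\le T_{n+1}$.

\emph{Step 3: the policy.}
Let $(c^n,b^n)$ be the response of $\Theta^{(T_n)}$ to the part of $\zeta$ in epoch $n$. It vanishes before $\tau_n$ and satisfies \eqref{e:good} for every realization. We phase it out during the next epoch with the factor
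\[
\phi_t^n=1\quad(t<\tau_{n+1}),\qquad\phi_t^n=\bigl(1-(t-\tau_{n+1}+1)/T_n'\bigr)_+\quad(t\ge\tau_{n+1}).
\]
The state $\phi_t^nb_t^n$ solves \eqref{e:aux}, driven by that part of $\zeta$, with input $\phi_t^nc_t^n$ and auxiliary input $(\phi_t^n-\phi_{t-1}^n)b_t^n$. The auxiliary input has norm at most $\delta T_n/(2T_n')\le\delta$ and vanishes outside epoch $n+1$. The factor $\phi^n$ reaches zero within that epoch, so at most two responses are active at any time.

To the remainder $h$, apply Lemma \ref{l:drift} with the policy $\pi^a$, whose constants are $aU$, $aM$ and $\beta$. Denote the resulting input by $u^g$ and the state by $g$. Since $\xi=h+\zeta$, the sums
\[
u_t'=u_t^g+\sum_n\phi_t^nc_t^n,\qquad z_t'=g_t+\sum_n\phi_t^nb_t^n
\]
solve \eqref{e:aux}, with $|u_t'|_\infty\le(a+12d)U$ and $|v_t|\le2\delta$.

\emph{Step 4: a pathwise bound.}
We claim that $W_{\tau_n-1}\le Y_n$ for all $n$. This holds for $n=0$; assume it for $n$. Let $\Xi_j$ be the product of the first $j$ factors $e^{\beta|h_t|^2}$ of epoch $n$. These factors are at least one, so \eqref{e:drift} and induction on $j$ give
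\[
W_{\tau_n+j-1}\le\max\{\Xi_jY_n-j\delta/2,\ 2aM\,\Xi_j\}\qquad(1\le j\le T_n).
\]
For $j=T_n$ both entries are at most $(X_n-\frac12)Y_n$, because $\delta T_n\ge Y_n\ge4aM$ and $X_n\ge1$. This proves the claim. It also shows that $W_t\le X_nY_n$ throughout epoch $n$. Using $T_{n-1}\le2T_n$ (with $T_{-1}=0$) and $\delta T_n\le2Y_n$, we conclude that
\begin{equation}\label{e:pathwise}
|z_t'|\le X_nY_n+\tfrac\delta2(T_n+T_{n-1})\le4X_nY_n\qquad(\tau_n\le t<\tau_{n+1}).
\end{equation}

\emph{Step 5: moments at a fixed time.}
Call epoch $n$ \emph{fresh} if $Y_n=Y_*$. If a fresh epoch $n$ starts at time $s$, let $n'\le\infty$ be the index of the next fresh epoch and put $Z_s=\sum_{n\le k<n'}X_kY_k$. Otherwise put $Z_s=0$. In the first case
\[
Z_s\le Y_*\sum_{k\ge n}X_k\prod_{n\le i<k}(X_i-\tfrac12).
\]
By \eqref{e:contraction} and Minkowski's inequality, the $L^r$ norm of the right side, conditionally on $\mathcal F_n$, is at most $Y_*(5/4)^{1/r}\sum_{j\ge0}(3/4)^{j/r}$. The events $\{\tau_n=s,\,Y_n=Y_*\}\in\mathcal F_n$ are disjoint for different $n$. Hence $\sup_s\EE Z_s^r<\infty$.

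Given $t$, let $s\le t$ be the most recent start of a fresh epoch. Then $|z_t'|\le4Z_s$ by \eqref{e:pathwise}, and $t-s+1\le\sum_{n\le k<n'}T_k\le2Z_s/\delta$. Summing over the possible values of $s$ gives
\[
\EE|z_t'|^q\le4^q\sum_{s=0}^t\Bigl(\frac2{\delta(t-s+1)}\Bigr)^{r-q}\EE Z_s^r .
\]
Since $r-q>1$, this is bounded uniformly in $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:removal}]
The upper bound in \eqref{e:main} shows that (iv) implies (ii), and (ii) implies both (i) and (iii). The lower bound gives (iv) from (i) with $q=2$, and from (iii) as $q\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:tests}]
For $U>\ud$, Lemma \ref{l:linear} and \eqref{e:epsmu} give $J(4dU/R)\le2+16d^2M^2e^{R^2}/R^2$. Letting $R\to\infty$ proves the first assertion.

Now assume that the integral is finite. Put $J_j=J(2^{-j})$ and $R_j=j+\sqrt{\log J_{j+1}}$. Since $J$ is nonincreasing, $R_j$ increases to infinity and $\sum_j2^{-j}R_j<\infty$. For each $j$ choose a linear policy with input variances at most $4^{-j}$ and $\sup_t\EE|z_t|^2\le J_j$. By the Cauchy--Schwarz inequality, its response to a deterministic $h$ satisfies $|u_t|_\infty\le2^{-j}\|h\|_t$ and $|z_t|\le\sqrt{J_j}\,\|h\|_t$.

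Fix $j_0\ge1$. Let $I_{j_0}=[0,R_{j_0}^2]$, and let $I_j=(R_{j-1}^2,R_j^2]$ for $j>j_0$. Split $h=\sum_{j\ge j_0}h^j$ causally by $h_t^j=\chi_t^jh_t$, where $\chi_t^j$ is the fraction of the interval $[\|h\|_{t-1}^2,\|h\|_t^2]$ that lies in $I_j$; put $h_t^j=0$ if $h_t=0$. Then $\|h^j\|\le R_j$. Apply the $j$-th linear policy to $h^j$ and add the inputs. The resulting policy is bounded by $\sum_{j\ge j_0}2^{-j}R_j$.

Let $\varrho=\|h\|_t>0$. An index $j>j_0$ contributes at time $t$ only if $\varrho>R_{j-1}$. In that case $\log J_j\le(\varrho-j+1)^2\le\varrho^2-(j-1)\varrho$. Therefore
\[
|z_t|\le\sqrt{J_{j_0}}\,\varrho+\varrho e^{\varrho^2/2}\sum_{j\ge2}e^{-(j-1)\varrho/2}\le\bigl(\sqrt{J_{j_0}}+2\bigr)e^{\varrho^2/2}.
\]
Thus $\ud\le\sum_{j\ge j_0}2^{-j}R_j$, and this tends to zero as $j_0\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:jsr}]
Let $\rho(\mathcal A)\le1$, and use the coordinates and norms of (F3). Fix $\delta>0$ and drive \eqref{e:aux} by a deterministic $h$, with $u'=0$. In each block, let $v_t$ move the state radially towards zero by $\delta$, or to zero if it is closer than that. Then $|v_t|\le C\delta$, with $C$ independent of $\delta$.

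Consider one block. Let $a_t$ be the norm of its state, and let $f_t$ be the norm of its forcing by $D_th_t$ and by the earlier blocks. Then $a_{-1}=0$ and
\[
a_t\le(a_{t-1}+f_t-\delta)_+\le\bigl(a_{t-1}+f_t^2/(2\delta)-\delta/2\bigr)_+ .
\]
Put $S=\sum_{k\le t}f_k^2$. It follows that $a_k\le S/(2\delta)$ for $k\le t$, and that at most $S/\delta^2$ of these values are positive. So $\sum_{k\le t}a_k^2\le S^3/(4\delta^4)$. Induction over the blocks bounds $|z_t'|$ by a polynomial in $\|h\|_t$ whose coefficients do not depend on $t$. By \eqref{e:auxbound}, a policy bounded by $c_0C\delta$ satisfies \eqref{e:robust}. Hence $\ud=0$, and Theorem \ref{t:main} applies.

If $\rho(\mathcal A)>1$, fix $\rho'$ with $1<\rho'<\rho(\mathcal A)$. For every large $k$ there is a product of length $k$ with norm at least $(\rho')^k$. Concatenating these products gives a sequence that violates the growth bound of Proposition \ref{p:necessary}.
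\end{proof}

\end{document}
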